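# Connectedness of the Feasible Set for a Class of Bilevel Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider bilevel programs with $p$ linear upper level constraints and a strictly convex quadratic lower level problem with $q$ linear constraints. A recent descent scheme for this class assumes that the set $X$ of feasible upper level decisions is connected. We ask how many components $X$ can have and how hard the assumption is to check. Both answers are governed by $\rho=p+d$, where $d$ is the codimension of the space of changes that the leader can make to the follower's linear cost without moving the follower's constraints.

If all lower level constraint gradients are linearly independent and $p\ge1$, the largest possible number of components, over all dimensions, is exactly $2^\rho$. They can then be counted in time $2^{O(\rho)}$ times a polynomial. For general constraints and fixed $p\ge 1$ and $d$, the largest number is $\Theta(q^{\rho-1})$, and counting takes polynomial time with exponent $O(\rho)$. Under the Exponential Time Hypothesis, both exponents are optimal up to a constant factor. When $d$ is unrestricted, deciding connectedness is PSPACE-complete, even with two upper level variables and one upper level constraint.

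**Keywords** Bilevel programming · Coupling constraints · Inducible region · Connected components · Computational complexity

**Mathematics Subject Classification** 90C26, 90C33, 90C60, 68Q17

## 1 Introduction

A bilevel programming problem with a convex quadratic lower level and linear coupling constraints has the form

$$(CQBP)\qquad \min_{x\in\mathbb R^n}\ F(x,y)\quad\text{subject to}\quad Px+Ry\le r,\quad y=y(x),$$

where $y(x)$ solves

$$(LP_x)\qquad \min_{y\in\mathbb R^m}\ f(x,y):=\tfrac12y^TQy+(c+Bx)^Ty\quad\text{subject to}\quad Lx+My\le b .$$

The upper level has $p$ inequalities and the lower level has $q$. Terms of $f$ that depend only on $x$ are irrelevant and may be added freely. The feasible pairs $(x,y(x))$ are called rational points. They form the inducible region, whose projection onto $\mathbb R^n$ is denoted by $X$.

Khatana and Panda [12] propose an active set descent scheme for $CQBP$ under the following assumptions.

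(a) $F$ is strictly convex and twice continuously differentiable.

(b) $Q$ is symmetric and positive definite.

(c) The rows of $M$ that are active at a rational point are linearly independent ($LICQ$).

They also assume that $X$ is connected. This is a global condition, and it matters because a method that moves along feasible segments cannot leave the component in which it starts. We ask: *how disconnected can $X$ be under (a)–(c), and can its connectedness be checked?*

It is well known that coupling constraints can disconnect a bilevel feasible set; see Henke et al. [10]. Basu et al. [2] show that every finite union of polyhedra has a linear bilevel representation. Complexity results in this area mostly concern feasibility and optimality. For example, Vicente et al. [20] prove that checking local optimality is NP-hard, and Sugishita and Carvalho [18,19] study a single upper level variable and the effect of coupling constraints.

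Outside bilevel programming, connectedness is PSPACE-complete for solution sets of Boolean formulas (Gopalan et al. [9]) and for semilinear sets given by circuits (Bürgisser and Cucker [5]), in both cases in unbounded dimension. Goldberg [8] proves PSPACE-completeness of a path following problem in the plane. For $CQBP$, enumeration of working sets gives at most $2^q$ components and an exponential test. We know of no earlier sharp count or complexity classification for this class.

The relevant parameter is the following. Moving $x$ by $\xi\in\ker L$ leaves the follower's constraints unchanged and adds $B\xi$ to the follower's linear cost. Put

$$d:=m-\dim B(\ker L),\qquad \rho:=p+d .$$

For instance, $d=0$ whenever the follower projects $x$ onto a fixed polyhedron, as in Example 4.1 of [12]. If $p=0$, then $X$ is convex, so we assume $p\ge1$ throughout. We prove the following.

- If all rows of $M$ are linearly independent, then $X$ has at most $2^\rho$ components. This is attained for every $p$ and $d$ (Theorem 3.1).
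- For arbitrary $M$ and fixed $p$ and $d$, the largest number of components is $\Theta(q^{\rho-1})$. Box constraints attain this order (Theorem 3.2).
- The components can be counted with $2^{O(\rho)}\log^2(2q)$ linear programs in the first case and $(q+1)^{O(\rho)}$ in the second. Under the Exponential Time Hypothesis, neither exponent can be made $o(\rho)$ (Theorems 3.3 and 3.4).
- With $d$ unrestricted, connectedness is coNP-complete for $n=1$ and PSPACE-complete for $n=2$, already when $p=1$ (Theorem 3.5).
- With $p=2$ and $d=0$, the set $X$ can have the homotopy type of any finite simplicial complex (Theorem 3.6).

The upper bounds and algorithms need only (b). Every instance that we construct satisfies (a)–(c), with $F=\|x\|^2+\|y\|^2$.

Section 2 collects the tools. Section 3 contains the results and their proofs, and Section 4 works through two examples.

## 2 Preliminaries

Let $\Lambda_q=\{1,\dots,q\}$, where $q\ge1$, and consider the polyhedron

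$$\mathcal P:=\{(x,y,\lambda)\mid c+Bx+Qy+M^T\lambda=0,\ \ Lx+My\le b,\ \ \lambda\ge0,\ \ Px+Ry\le r\}.$$

For $z=(x,y,\lambda)\in\mathcal P$, let $I(z)$ be the set of active lower level constraints, and let $J(z)=\{j\mid\lambda_j>0\}$. Each working set $W\subseteq\Lambda_q$ defines a possibly empty face

$$K_W:=\{z\in\mathcal P\mid J(z)\subseteq W\subseteq I(z)\}$$

of $\mathcal P$. Write $K=\bigcup_WK_W$, and let $X_W$ be the projection of $K_W$ onto $\mathbb R^n$. The KKT conditions characterize $y(x)$, so $X=\bigcup_WX_W$.

**Definition 2.1** *The working set graph $G$ has a node for each $W$ with $K_W\neq\emptyset$. Two nodes $W,W'$ are adjacent if $K_W\cap K_{W'}\ne\emptyset$.*

**Lemma 2.1** *Nonempty sets $X_W$ and $X_{W'}$ lie in the same component of $X$ if and only if $W$ and $W'$ lie in the same component of $G$.*

*Proof* The sets $X_W$ are closed and convex, and there are finitely many. So two of them lie in one component exactly when they are linked by a chain in which consecutive sets intersect. Adjacent nodes give intersecting sets. Conversely, let $x\in X_W\cap X_{W'}$, and let $I$ be the active set at $(x,y(x))$. Every point of $K$ above $x$ lies in $K_I$. Hence $K_I$ meets both $K_W$ and $K_{W'}$. □

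Let $\ell$ be the dimension of the lineality space of $\mathcal P$. We call the faces of dimension $\ell$ *vertices* and those of dimension $\ell+1$ *edges*. Every nonempty face contains a vertex, and any two vertices of a face are joined by a path of edges of that face [17].

In complexity statements the data are rational and $\sigma$ is their encoding length. The empty set counts as connected. Linear and convex quadratic programs are solvable exactly in polynomial time [13,17]. We also use three known results.

**Universal families** [15]. For $1\le t\le q$, one can construct in time $2^{O(t)}q^{O(1)}$ a family $\mathcal W$ of $2^{O(t)}\log(2q)$ subsets of $\Lambda_q$ that is *$t$-universal*. This means that whenever $J\subseteq T\subseteq\Lambda_q$ and $|T|\le t$, some $W\in\mathcal W$ satisfies $W\cap T=J$.

**Subset Sum** [11]. The Exponential Time Hypothesis (ETH) implies that, for some $c_0>0$, Subset Sum with $N$ positive integers of $O(N)$ bits cannot be decided in time $O(2^{c_0N})$. This follows from the sparsification lemma and the standard reduction from 3-SAT.

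**Nerve theorem** [3]. If a simplicial complex is covered by finitely many subcomplexes whose nonempty intersections are all contractible, then it is homotopy equivalent to the nerve of the cover.

**Notations:** Fix a $d\times m$ matrix $D$ with $\ker D=B(\ker L)$, and an $n\times m$ matrix $E$ such that

$$LE=0,\qquad BEv=v\quad\text{whenever } Dv=0. \tag{1}$$

The unit vectors are $e_j$, and $\mathbf 1$ is the vector of ones.

## 3 Methodology

By (1), the leader can compensate for any change in the follower's stationarity equation that satisfies $d$ linear conditions. Keeping the upper level constraints unchanged imposes $p$ more. As a result, the low dimensional faces of $\mathcal P$ are described by few indices.

**Lemma 3.1** *Let $z$ lie in the relative interior of a face of $\mathcal P$ of dimension $\ell+e$. Then $|J(z)|\le\rho+e$. If the rows of $M$ are linearly independent, then*

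$$|J(z)|+|\Lambda_q\setminus I(z)|\le\rho+e .$$

*Proof* For the first claim let $U=\{0\}\subseteq\mathbb R^m$. For the second, let $U$ be a subspace that $M$ maps bijectively onto the vectors supported on $\Lambda_q\setminus I(z)$.

For $w\in U$ and $\gamma\in\mathbb R^q$ supported on $J(z)$, put $v=Qw+M^T\gamma$ and $\xi=-Ev$. Impose the $\rho$ linear equations

$$Dv=0,\qquad P\xi+Rw=0 .$$

The resulting directions $(\xi,w,\gamma)$ form a space $V$ of dimension at least $\dim U+|J(z)|-\rho$.

A direction in $V$ preserves the stationarity equation, by (1). It leaves the upper level rows, the active lower level rows and the zero multipliers unchanged. Hence small steps from $z$ with either sign remain in $\mathcal P$, and $V$ is parallel to the face.

If a direction in $V$ belongs to the lineality space, then $\gamma=0$ and $Mw=L\xi+Mw=0$. Thus $w=0$ and $\xi=0$. It follows that $\ell+\dim V\le\ell+e$, which gives both claims. □

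### 3.1 Number of Components

**Theorem 3.1** *If the rows of $M$ are linearly independent, then $X$ has at most $2^{p+d}$ components. For every $p\ge1$ and $d\ge0$, equality holds for an instance whose lower level constraints are $y\ge0$.*

*Proof* Each component contains a nonempty set $X_{W_0}$. Take a point $z$ in a vertex of $K_{W_0}$. The condition $J(z)\subseteq W\subseteq I(z)$ prescribes the membership of at most $\rho$ indices, by Lemma 3.1. So $z\in K_W$ for at least $2^{q-\rho}$ sets $W$. For each of them, $X_W$ is nonempty and lies in the given component. Different components use different working sets, so there are at most $2^\rho$ components.

For sharpness we add one weakly coupled variable at a time, a device also used by Mairal and Yu [14] to build long Lasso paths. We claim that for each $m\ge2$ there is a lower level problem with $n=2$, $c=0$, $\operatorname{rank}B=2$ and constraints $y\in\mathbb R^m_+$, together with linear forms $g,s$ in $(x,y)$, such that:

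- $s(x,y(x))>0$ on the unit circle;
- $g(x,y(x))$ is alternately positive and negative at $2^m$ points of the circle, taken in cyclic order.

For $m=2$ take $f=\frac12\|y-x\|^2$. Then $2y_i-x_i=|x_i|$ at the solution. So we can choose $g$ and $s$ with values $|x_1|-|x_2|$ and $|x_1|+|x_2|$.

Suppose the claim holds for $m$. Choose a zero of $g(x,y(x))$ between each two consecutive points. For small $\delta>0$, the function $|g|-\delta s$ is positive at the old points and negative at these zeros. Add a variable $w\ge0$ and use the objective

$$f(x,y)+\tfrac12w^2-\varepsilon\, w\,g(x,y).$$

For small $\varepsilon>0$ its Hessian in $(y,w)$ is positive definite. The matrix $B$ gains a row and keeps rank 2. Optimality in $w$ gives $w=\varepsilon\max\{g,0\}$. Hence the linear form

$$g':=2w/\varepsilon-g-\delta s$$

equals $|g|-\delta s$ at the solution.

The minimizer of a strictly convex quadratic over a fixed closed convex set depends continuously on its coefficients. So, as $\varepsilon\to0$, the $y$-part of the solution tends to the old solution, uniformly on the circle. For small $\varepsilon$, the forms $g'$ and $s$ therefore satisfy the claim for $m+1$.

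Now take $m=d+2$ and the single upper level constraint $g\ge1$. The function $g(x,y(x))$ is positively homogeneous. Thus $X$ avoids the closed rays through the $2^{m-1}$ negative points and meets each sector between them. This gives $2^{d+1}$ components.

Finally, append $p-1$ independent copies of the scalar problem $y=\max\{x,0\}$ with the constraint $2y-x\ge1$, that is, $|x|\ge1$. Each copy doubles the number of components and leaves $d$ unchanged. □

Independence of all rows of $M$ is stronger than $LICQ$. It holds for one-sided bounds and fails for a box. The next theorem shows that this changes the answer.

**Theorem 3.2** *Let $k=p+d-1$. For arbitrary $M$, the number of components of $X$ is at most*

$$1+\sum_{i=0}^{k}\binom qi .$$

*For all $p\ge1$ and $d\ge0$ with $k\ge1$, and every integer $h\ge2$, there is an instance with $q=2kh$ box constraints and exactly $h^k=(q/2k)^k$ components.*

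*Proof* Let $z=(x,y,\lambda)\in K$. Let $\Pi$ be the set of all $\lambda'\ge0$ that are supported on $I(z)$ and satisfy $DM^T(\lambda'-\lambda)=0$. For $\lambda'\in\Pi$ put

$$x(\lambda'):=x-EM^T(\lambda'-\lambda).$$

By (1), the triple $(x(\lambda'),y,\lambda')$ satisfies the lower level KKT conditions.

For each upper level row $i$, minimize $(Px(\lambda'))_i$ over $\lambda'\in\Pi$, subject to the other $p-1$ upper level constraints. The point $\lambda$ is feasible for each of these linear programs.

*Case 1: One of the programs is bounded.* Besides sign constraints, it has $d$ equations and $p-1$ inequalities. So it has an optimal solution $\lambda'$ whose support $W$ has at most $k$ elements. This solution satisfies row $i$ as well, because $\lambda$ does. The segment from $x$ to $x(\lambda')\in X_W$ lies in $X$. At most $\sum_{i\le k}\binom qi$ components contain a nonempty $X_W$ with $|W|\le k$.

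*Case 2: All $p$ programs are unbounded.* Add together one improving recession direction from each. This gives $\gamma\ge0$ and $\xi=-EM^T\gamma$ with

$$L\xi=0,\qquad B\xi=-M^T\gamma,\qquad P\xi<0, \tag{2}$$

and $x+t\xi\in X$ for all $t\ge0$. It remains to show that all points arising in this case lie in one component.

Take two such triples $(x^0,\xi^0,\gamma^0)$ and $(x^1,\xi^1,\gamma^1)$. Their convex combinations $(x^\theta,\xi^\theta,\gamma^\theta)$, for $\theta\in[0,1]$, also satisfy (2). At $x^\theta+t\xi^\theta$ the follower's feasible set is

$$C_\theta=\{y\mid My\le b-Lx^\theta\},$$

which is nonempty and independent of $t$.

The function $(B\xi^\theta)^Ty=-(\gamma^\theta)^TMy$ is bounded below on $C_\theta$. It therefore attains its minimum on a minimal face of $C_\theta$. Let $\hat y_\theta$ be the point of least norm in that face. It is the least norm solution of one of the finitely many subsystems of $My=b-Lx^\theta$, so it is bounded uniformly in $\theta$.

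For $t\ge0$ and $y=y(x^\theta+t\xi^\theta)$, optimality gives

$$f(x^\theta,y)\le f(x^\theta,\hat y_\theta)+t(B\xi^\theta)^T(\hat y_\theta-y)\le f(x^\theta,\hat y_\theta).$$

Since $Q$ is positive definite, these responses are bounded uniformly in $\theta$ and $t$. Because $P\xi^0<0$ and $P\xi^1<0$, the whole segment from $x^0+t\xi^0$ to $x^1+t\xi^1$ lies in $X$ for large $t$. It joins the two rays, and the upper bound follows.

*Sharpness.* Let the follower project $u=(u^1,\dots,u^k)$, with $u^i\in\mathbb R^h$, onto $[0,1]^{kh}$.

- In the first $p-1$ blocks, the leader chooses $u^i$ freely, subject to the upper level constraint $\mathbf 1^T(u^i-y^i)\ge1$.
- In the other $d$ blocks, $u^i$ ranges over the hyperplane $\mathbf 1^Tu^i=2$, parametrized by $h-1$ upper level variables.
- The last upper level constraint is $\mathbf 1^Ty\le k$.

This instance has the required $p$ and $d$. If no entry of $y^i$ equals 1, then $y^i\ge u^i$. That is infeasible in a block of the first kind and gives $\mathbf 1^Ty^i\ge2$ in a block of the second kind. So $\mathbf 1^Ty^i\ge1$ in every block, with equality only at a unit vector. The last constraint now forces every $y^i$ to be a unit vector.

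All $h^k$ choices occur, with $u=2y$. The feasible decisions giving a fixed $y$ form a convex set, and $y(x)$ is continuous. Hence there are exactly $h^k$ components. □

In particular, if the follower projects $x$ onto any fixed polyhedron, one coupling constraint creates at most two components, in every dimension.

### 3.2 Testing Connectedness

Lemma 3.1 allows a small family of working sets to replace the whole graph $G$.

**Algorithm 1: Components of $X$**

**Step 0:** Compute $d$ and set $t=\min\{q,\rho+1\}$.

**Step 1:** If the rows of $M$ are linearly independent, let $\mathcal W$ be a $t$-universal family. Otherwise let $\mathcal W=\{W\subseteq\Lambda_q\mid |W|\le t\}$.

**Step 2:** For all $W,W'\in\mathcal W$, including $W=W'$, decide by linear programming whether $K_W\cap K_{W'}\neq\emptyset$. This gives the subgraph of $G$ induced by $\mathcal W$.

**Step 3:** From each component of this subgraph choose one node $W$, and return a point of $X_W$.

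**Theorem 3.3** *Algorithm 1 returns exactly one point from each component of $X$. Its running time is $2^{O(\rho)}\sigma^{O(1)}$ if the rows of $M$ are linearly independent, and $(q+1)^{2\rho+2}\sigma^{O(1)}$ otherwise.*

*Proof* First, every vertex or edge of $\mathcal P$ contained in $K$ lies in $K_W$ for some $W\in\mathcal W$. To see this, take a point $z$ in its relative interior. Since $K_W$ is a face, it suffices to find $W\in\mathcal W$ with $J(z)\subseteq W\subseteq I(z)$. In the independent case, this condition prescribes at most $t$ indices by Lemma 3.1, so universality supplies $W$. Otherwise the same lemma allows $W=J(z)$.

Every nonempty $K_W$ contains a vertex. Hence every component of $G$ contains a node from $\mathcal W$.

Now let $W_0,\dots,W_s$ be a path in $G$ with both ends in $\mathcal W$. Choose a vertex in each face $K_{W_{i-1}}\cap K_{W_i}$. Consecutive chosen vertices lie in a common face $K_{W_i}$, so they are joined by edges of that face. We obtain a path of edges in $K$ from a vertex of $K_{W_0}$ to a vertex of $K_{W_s}$. Replace each edge by a member of $\mathcal W$ whose face contains it. This gives a walk from $W_0$ to $W_s$ within $\mathcal W$.

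Thus the induced subgraph has exactly one component in each component of $G$, and Lemma 2.1 proves correctness. Step 2 solves at most $|\mathcal W|^2$ linear programs, which gives the running times. □

The next reduction uses the grouping idea of Pătraşcu and Williams [16].

**Theorem 3.4** *Assume ETH. There is $c_1>0$ for which the following hold, even on instances with $d=0$.*

*(i) For each fixed $p\ge4$, connectedness cannot be decided in time $O(\sigma^{c_1p})$ when the follower projects $x$ onto a unit cube.*

*(ii) Connectedness cannot be decided in time $2^{c_1p}\sigma^{O(1)}$ when the follower projects $x$ onto the nonnegative orthant.*

*Proof* Put $c_1=c_0/9$. Given a Subset Sum instance with $N$ items and a positive target, add an item equal to the target. The enlarged instance has exactly one solution if the original has none, and at least two otherwise.

(i) Split the items into $k=p-3$ groups of nearly equal size. Use the box construction of Theorem 3.2 with $k$ blocks of the first kind, where block $i$ has one coordinate for each subset of group $i$. The argument there does not need equal block sizes. Its $k+1$ constraints make $y$ select one subset from each group. Two more inequalities, linear in $y$, require the selected total to equal the target.

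The components of $X$ now correspond to the solutions. For fixed $k$ we have $\sigma\le2^{2N/k}N^{O(1)}$. Since $p\le4k$, the stated algorithm would solve Subset Sum in time $2^{8c_1N}N^{O(1)}=O(2^{c_0N})$.

(ii) Use one coordinate per item. The equations $2y_j-x_j=1$ force $x_j\in\{-1,1\}$ and $y_j\in\{0,1\}$. Add the target equation in $y$. Then $p=2N+4$, and $X$ has one point for each solution. The stated algorithm would again run in time $O(2^{c_0N})$. □

### 3.3 One Coupling Constraint and Two Upper Level Variables

We now let $d$ grow and show that the lower level can draw any planar picture described by a Boolean circuit.

A *rectifier circuit* has gates $u_i=\max\{0,a_i(x,u_1,\dots,u_{i-1})\}$, where each $a_i$ is affine with rational coefficients. Its output $g(x)$ is an affine function of $(x,u)$. Maxima, minima and absolute values each need a constant number of gates. The following lemma adapts the usual quadratic programming formulation of a complementarity problem [6].

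**Lemma 3.2** *Given a rectifier circuit with output $g$ and a rational $\varepsilon\in(0,1)$, one can construct in polynomial time an instance with $p=1$, lower level constraints $y\ge0$, $\|Q-\mathrm{Id}\|\le\varepsilon$, and $X=\{x\mid g(x)\le0\}$.*

*Proof* Write the gates as $u=\max\{0,Au+Hx+a\}$, with $A$ strictly lower triangular. Rescaling $u_i$ by $\delta^i$ multiplies $A_{ij}$ by $\delta^{i-j}$. A rational $\delta>0$ of polynomial length therefore makes $\|A\|\le\varepsilon/4$. Let $y=(u,u')\ge0$ and

$$f(x,y)=\tfrac12\|u-u'-Au-Hx-a\|^2+u^Tu' .$$

The part of $f$ that is quadratic in $y$ equals

$$\tfrac12\|y\|^2-(u-u')^TAu+\tfrac12\|Au\|^2 .$$

Hence $\|Q-\mathrm{Id}\|\le2\sqrt2\|A\|+\|A\|^2\le\varepsilon$, and $Q$ is positive definite.

On the orthant we have $f\ge0$. The value 0 is attained when $u$ holds the gate values and $u'=u-Au-Hx-a$. This point is therefore $y(x)$, and $g\le0$ is a single linear constraint in $(x,y)$. □

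For $\Gamma\subseteq\mathbb Z^n$, let $[\Gamma]$ be the union of the closed unit cubes centred at the points of $\Gamma$. We call these cubes pixels.

**Lemma 3.3** *Let $n\in\{1,2\}$, and let $\Gamma\subseteq\{0,\dots,2^N-1\}^n$ be given by a Boolean circuit acting on binary digits. One can construct in polynomial time a rectifier circuit with $\{x\mid g(x)\le0\}=[\Gamma]$.*

*Proof* We use standard bit extraction. Given a real number $t_N$, define for $i=N-1,\dots,0$

$$\beta_i=\min\{1,\max\{0,\,2(t_{i+1}-2^i)+\tfrac32\}\},\qquad t_i=t_{i+1}-2^i\beta_i .$$

Each $\beta_i$ lies in $[0,1]$. It equals 1 if $t_{i+1}\ge2^i-\frac14$, and it equals 0 if $t_{i+1}\le2^i-\frac34$. By induction, if $t_N$ is within $\frac14$ of an integer in $\{0,\dots,2^N-1\}$, then the $\beta_i$ are the digits of that integer.

Extend the Boolean circuit to a function $\chi:[0,1]^{nN}\to[0,1]$ by replacing AND, OR and NOT with $\min$, $\max$ and $1-(\cdot)$. For $\tau\in\{-\frac14,\frac14\}^n$, let $\beta$ collect the numbers extracted from the coordinates of $x+\tau$. Let $\zeta\in\mathbb R^n$ collect the corresponding sums $\sum_i2^i\beta_i$. Put

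$$g_\tau(x)=\sum_j\min\{\beta_j,1-\beta_j\}+\big(1-\chi(\beta)\big)+\max\{0,\|x-\zeta\|_\infty-\tfrac12\},$$

and let $g=\min_\tau g_\tau$. All terms are nonnegative.

If $g_\tau(x)=0$, then $\beta$ is binary, $\zeta\in\Gamma$, and $x$ lies in the pixel of $\zeta$. Conversely, suppose that $x$ lies in the pixel of $\zeta'\in\Gamma$. Some $\tau$ satisfies $\|x+\tau-\zeta'\|_\infty\le\frac14$. For this $\tau$ the extracted digits are those of $\zeta'$, so $g_\tau(x)=0$. □

Encoding a formula as a series-parallel maze is a known idea; see Barrington et al. [1]. To test connectedness of the whole picture, we must also prevent isolated inner parts. We do this by including a subformula together with its negation.

**Lemma 3.4** *For each closed prenex quantified Boolean formula $\Phi$ with $N$ quantifiers, there is a set $\Gamma(\Phi)$ in a grid of width $3\cdot2^N$ and height $2^{N+1}-1$ with the following properties. Membership is decidable in time polynomial in the length of $\Phi$. The set $[\Gamma(\Phi)]$ has one component if $\Phi$ is true and two if $\Phi$ is false.*

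*Proof* We maintain three properties:

1. The first and last columns are full.
2. Every point of the picture is connected to at least one of these columns.
3. The two columns are connected to each other exactly when $\Phi$ is true.

For $N=0$, use a row of three pixels. The outer two are present, and the middle one is present exactly when $\Phi$ is true.

For $N\ge1$, let $\Phi_0$ and $\Phi_1$ result from fixing the first variable. Choose two pairs of formulas as follows, writing negations in prenex form.

| First quantifier | Left pair | Right pair |
|---|---|---|
| $\exists$ | $\Phi_0,\ \Phi_1$ | $\Phi_1,\ \neg\Phi_1$ |
| $\forall$ | $\Phi_0,\ \neg\Phi_1$ | $\Phi_1,\ \Phi_1$ |

Stack the two pictures of each pair with one empty row between them. Place the right stack immediately beside the left stack, and fill the first and last columns of both stacks. This produces three vertical bars, the middle one of width two.

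Each of the four smaller pictures meets the rest of the figure only within its own first and last columns. By induction, every point is connected to a bar. Also, the left bar is connected to the middle bar exactly when the left pair contains a true formula, and likewise on the right.

Both $\Phi_1$ and $\neg\Phi_1$ occur, so the middle bar is connected to at least one outer bar. This proves property 2. The outer bars are connected exactly when each pair contains a true formula. By the table, this means $\Phi_0\vee\Phi_1$ in the first case and $\Phi_0\wedge\Phi_1$ in the second, which proves property 3.

A membership query is either answered by the bars and the separating row, or passed to one of the four smaller pictures. After at most $N$ such steps it reduces to evaluating a formula without variables. □

**Theorem 3.5** *Deciding whether $X$ is connected is PSPACE-complete, and remains so for $n=2$. For $n=1$ it is coNP-complete. For every fixed rational $\varepsilon\in(0,1)$, both hardness results hold with $p=1$, lower level constraints $y\ge0$, and $\|Q-\mathrm{Id}\|\le\varepsilon$.*

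*Proof* The nodes of $G$ have $q$ bits, and both membership and adjacency are decided by linear programming. By Savitch's recursion, reachability between each pair of nodes can be tested in polynomial space. Lemma 2.1 then places the problem in PSPACE.

For hardness, convert the membership test of Lemma 3.4 into a Boolean circuit and apply Lemmas 3.3 and 3.2. This gives, in polynomial time, an instance with $n=2$ and $X=[\Gamma(\Phi)]$. The set $X$ is connected exactly when $\Phi$ is true.

For $n=1$, the sets $X_W$ are closed intervals whose finite endpoints have polynomial length. If $X$ is disconnected, the two ends of a gap and its midpoint certify this. The certificate is checked by solving three lower level problems, so the problem is in coNP.

For hardness, given a Boolean formula, let $\Gamma$ consist of 0 and all numbers $2+2a$, where the digits of $a$ form a satisfying assignment. Then $[\Gamma]$ is connected exactly when the formula is unsatisfiable. Apply Lemmas 3.3 and 3.2 again. □

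**Remark 3.1**

1. For convex quadratic $F$, deciding whether some rational point has value at most a given number is in NP: guess $W$ and minimize over $K_W$. So, unless NP = PSPACE, checking the connectedness assumption is strictly harder than the decision version of global optimization.
2. Unless P = NP, Theorem 3.5 cannot hold with $\varepsilon=0$. If $Q=\mathrm{Id}$ and the constraints are $y\ge0$, then $y(x)$ is affine on the cells of an arrangement of at most $m$ hyperplanes. For fixed $n$ these cells can be listed in polynomial time.

### 3.4 Beyond Connectedness

For bounded $\rho$ the components are few and easy to find. Their shape, however, is unrestricted as soon as $\rho=2$.

**Theorem 3.6** *Every nonempty finite simplicial complex $\Sigma$ is homotopy equivalent to the set $X$ of an instance with $p=2$ and $d=0$, in which the follower projects $x$ onto a polyhedron satisfying $LICQ$ everywhere. For this class of instances, connectedness is decidable in polynomial time, while simple connectedness is undecidable.*

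*Proof* Let $\Sigma$ have vertices $1,\dots,h$, and let $\mathcal T$ be its family of minimal nonfaces. The follower projects $x\in\mathbb R^{h+1}$ onto

$$C=\Big\{(y_0,\dots,y_h)\ \Big|\ y_j\le0\ \ (1\le j\le h),\quad \sum_{j\in T}y_j-y_0\le-\varepsilon_T\ \ (T\in\mathcal T)\Big\}.$$

A linear dependence among active rows must involve some $T\in\mathcal T$. It then forces a nontrivial linear equation on the numbers $\varepsilon_T$. We choose positive rationals $\varepsilon_T$ outside the finitely many hyperplanes that arise from minimal dependent sets of rows. Then $LICQ$ holds on $C$.

The upper level constraints are $y_0\le0$ and $a^T(x-y)\ge1$, where $a=(h,1,\dots,1)$. In terms of the multipliers,

$$a^T(x-y)=\sum_{j=1}^h\lambda_j-\sum_{T\in\mathcal T}(h-|T|)\lambda_T .$$

So at each rational point some $\lambda_j$ is positive. Hence the sets $Z_j=\{x\in X\mid y_j(x)=0\}$, for $1\le j\le h$, cover $X$. They are finite unions of polyhedra, so they are subcomplexes of a common triangulation of $X$.

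For nonempty $S\subseteq\{1,\dots,h\}$, put

$$C_S=\{y\in C\mid y_0\le0,\ y_j=0\ \text{for } j\in S\}.$$

If $S$ contains some $T\in\mathcal T$, then $C_S$ is empty, and so is $\bigcap_{j\in S}Z_j$. If $S\in\Sigma$, then $C_S$ is nonempty: take $y_0=0$ and make the remaining coordinates outside $S$ sufficiently negative.

In the latter case, fix $i\in S$ and move $x$ linearly to $y(x)+e_i$. The normal cone of $C$ at $y(x)$ is convex and contains both $x-y(x)$ and $e_i$. So the response does not change, and both upper level constraints remain satisfied because $a^Te_i=1$. This is a deformation retraction of $\bigcap_{j\in S}Z_j$ onto the convex set $C_S+e_i$.

The nerve theorem now gives $X\simeq\Sigma$. The construction is effective, and simple connectedness of finite complexes is undecidable by the Adian–Rabin theorem [4,7]. Connectedness is decided by Theorem 3.3. □

The value $\rho=2$ is the smallest for which all homotopy types occur, since Theorem 3.2 allows at most two components when $\rho=1$.

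## 4 Computational Illustration

Both examples are computed by hand.

**Example 4.1** In Example 4.1 of [12], the follower projects $x$ onto $[0,10]^2$. The lower level constraints I–IV are $y_1\ge0$, $y_2\ge0$, $y_1\le10$ and $y_2\le10$. The upper level constraints are

$$x_1+2y_2\ge28,\qquad y_1\ge8,\qquad x_1+x_2\ge20 .$$

Here $p=3$ and $d=0$. Step 2 of Algorithm 1 finds five nodes:

$$\emptyset,\quad\{III\},\quad\{IV\},\quad\{III,IV\},\quad\{II,III\}.$$

The first four faces meet above $x=(10,10)$. The last meets $K_{\{III\}}$ above $x=(28,0)$. So $X$ is connected, as assumed in [12]. It is not convex, since it contains $(28,-8)$ and $(12,8)$ but not their midpoint. □

**Example 4.2** Let $n=2$, $y\in\mathbb R^3_+$, $g=2y_1-x_1-2y_2+x_2$, and

$$f=\tfrac12(y_1-x_1)^2+\tfrac12(y_2-x_2)^2+\tfrac12y_3^2-\tfrac14y_3g .$$

The eigenvalues of $Q$ are $1$ and $1\pm1/\sqrt2$, and $d=1$. Impose the single upper level constraint $8y_3-g\ge1$.

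At the lower level solution $y_3=\frac14\max\{g,0\}$, so this constraint reads $|g|\ge1$. The optimality conditions show that $g=0$ exactly when $|x_1|=|x_2|$. Thus $X$ avoids both diagonals and, by homogeneity, meets all four sectors between them. By Theorem 3.1 it has exactly $2^{p+d}=4$ components. □

## 5 Conclusion

For bilevel problems with a strictly convex quadratic lower level and linear constraints, the parameter $\rho=p+d$ bounds both the number of components of $X$ and the cost of finding them. For fixed $\rho$, Algorithm 1 checks the connectedness assumption of [12] in polynomial time and supplies a starting point in every component. Without a bound on $d$, the same check is PSPACE-complete with two upper level variables and one coupling constraint.

The count $2^\rho$ for independent lower level rows is exact. For general rows we have determined the order $q^{\rho-1}$, and the leading constant remains open.

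## References

1. Barrington, D.A.M., Lu, C.J., Miltersen, P.B., Skyum, S.: Searching constant width mazes captures the $AC^0$ hierarchy. In: Proceedings of STACS, pp. 73–83 (1998)
2. Basu, A., Ryan, C.T., Sankaranarayanan, S.: Mixed-integer bilevel representability. Mathematical Programming **185**, 163–197 (2021)
3. Björner, A.: Topological methods. In: Handbook of Combinatorics, pp. 1819–1872. Elsevier (1995)
4. Adian, S.I.: Algorithmic unsolvability of problems of recognition of certain properties of groups. Doklady Akademii Nauk SSSR **103**, 533–535 (1955)
5. Bürgisser, P., Cucker, F.: Counting complexity classes for numeric computations I: Semilinear sets. SIAM Journal on Computing **33**(1), 227–260 (2003)
6. Cottle, R.W., Pang, J.S., Stone, R.E.: The Linear Complementarity Problem. Academic Press (1992)
7. Rabin, M.O.: Recursive unsolvability of group theoretic problems. Annals of Mathematics **67**, 172–194 (1958)
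8. Goldberg, P.W.: The complexity of the path-following solutions of two-dimensional Sperner/Brouwer functions. arXiv preprint (2015)
9. Gopalan, P., Kolaitis, P.G., Maneva, E., Papadimitriou, C.H.: The connectivity of Boolean satisfiability: computational and structural dichotomies. SIAM Journal on Computing **38**(6), 2330–2355 (2009)
10. Henke, D., Lefebvre, H., Schmidt, M., Thürauf, J.: On coupling constraints in linear bilevel optimization. Optimization Letters **19** (2025)
11. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? Journal of Computer and System Sciences **63**(4), 512–530 (2001)
12. Khatana, B., Panda, G.: Descent scheme for a class of bilevel programming problems. Preprint
13. Kozlov, M.K., Tarasov, S.P., Khachiyan, L.G.: The polynomial solvability of convex quadratic programming. USSR Computational Mathematics and Mathematical Physics **20**(5), 223–228 (1980)
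14. Mairal, J., Yu, B.: Complexity analysis of the Lasso regularization path. In: Proceedings of ICML (2012)
15. Naor, M., Schulman, L.J., Srinivasan, A.: Splitters and near-optimal derandomization. In: Proceedings of FOCS, pp. 182–191 (1995)
16. Pătraşcu, M., Williams, R.: On the possibility of faster SAT algorithms. In: Proceedings of SODA, pp. 1065–1075 (2010)
17. Schrijver, A.: Theory of Linear and Integer Programming. Wiley (1986)
18. Sugishita, N., Carvalho, M.: Complexity of bilevel linear programming with a single upper-level variable. arXiv preprint (2025)
19. Sugishita, N., Carvalho, M.: Price of coupling in multilevel linear programming. arXiv:2605.25100 (2026)
20. Vicente, L., Savard, G., Júdice, J.: Descent approaches for quadratic bilevel programming. Journal of Optimization Theory and Applications **81**(2), 379–399 (1994)
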